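# BEST STATIONARY HALTING POLICIES WHEN SUCCESSIVE APPROXIMATIONS DOES NOT TERMINATE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider a branching Markov decision chain with $S$ states and finitely many actions. A stationary policy is *halting* if its population is extinct after a bounded number of periods, or equivalently, if its transition graph has no circuit. Given an initial population, call such a policy *best* if no other stationary halting policy earns more. When rewards are nonnegative, call it *$\epsilon$-best* if it earns at least $1-\epsilon$ times what a best one earns.

Erickson [5] showed that successive approximations, started at the value of a stationary halting policy, terminates exactly when some stationary halting policy is optimal among all halting policies. It then finds one within $S$ steps. When it does not terminate, a best stationary halting policy still exists, and two remarks in [5] bear on finding it. His reduction from the longest path problem shows that this is NP-hard. His observation that one Gauss-Seidel sweep suffices when the states are correctly labeled suggests trying all $S!$ labelings. If there is one initial state and each action leads to at most one state, the recursion of Bellman [2] and Held and Karp [10] replaces $S!$ by about $2^S$.

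This paper asks two questions. Does that saving survive when transitions are random or branching? If not, how much work does an $\epsilon$-best policy require? Work is measured first in *backups*, i.e., evaluations of one component of the optimal return operator. All the methods just mentioned are built from backups. Put
$$b=\min\{S,\epsilon^{-1/2}\}.$$

Section 3 shows that, with nonnegative rewards, an $\epsilon$-best policy can be found with $(Cb)^{S-1}$ backups and arithmetic operations, where $C$ is an absolute constant. For fixed $\epsilon$ this is single-exponential in $S$, whatever the magnitudes of the data.

Section 4 gives matching lower bounds for methods that see the chain only through backups. With nonnegative rewards and $\epsilon\le1/2$, they need $(b/111)^{S-1}$ backups in the worst case. To find a best policy from one initial state, exactly $(S-1)!$ sweeps are necessary and sufficient. With nonpositive rewards, $(S-1)!$ sweeps are needed even to come within any prescribed factor of the least cost.

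Section 5 treats methods that see all the data. There are chains with $2^{o(S)}$ actions for which every exact linear programming formulation with reward-independent constraints has $(S!)^{1-o(1)}$ inequalities. Also, unless FPT = W[1], no algorithm finds $S^{-\kappa}$-best policies, for a fixed $\kappa>0$, in time $2^{o(S\log S)}$ times a polynomial in the input length.

I know of no earlier treatment of these questions. The closest work concerns other ordering problems. Kim and Gonçalves [11] ruled out single-exponential algorithms for permutation constraints of arity four under the exponential time hypothesis. Recent preprints [18, 19] build on the reported refutation of that hypothesis to give subexponential algorithms for the traveling salesman problem and several vertex-ordering problems. That hypothesis is not used here. The one conditional result rests on FPT $\ne$ W[1], as do the running-time bounds of Molter [15]. The sources of the tools are given where they are used.

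## 2. Preliminaries.

The model is that of [5], with real rewards and $S\ge2$. Taking action $a\in A_s$ in state $s$ earns $r(s,a)$ and generates an expected number $p(t|s,a)\ge0$ of individuals in state $t$. The states with $p(t|s,a)>0$ are the *followers* of the action. The chain is *ordinary* if the rates of each action sum to at most one. For rational data, $L$ denotes the length of the input, including $\epsilon$.

A *decision* $\delta$ chooses one action in each state. It has a reward vector $r_\delta$ and a rate matrix $P_\delta$, and is *halting* if $P_\delta$ is nilpotent. Its value $v_\delta$ is then the unique solution of $v=r_\delta+P_\delta v$. Assume that a halting decision $\gamma$ is given; Theorem 3.1 of [5] finds one if one exists. For an initial population $\mu\ge0$, written as a row vector, the problem is to maximize $\mu v_\delta$ over halting decisions.

For $v\in[-\infty,\infty)^S$, with $0\cdot(-\infty)=0$, let
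$$(\mathcal Rv)_s=\max_{a\in A_s}\Big[r(s,a)+\sum_t p(t|s,a)v_t\Big].$$
The bracket is the *return* of $a$. A *backup* at $s$ takes any such $v$ and reports $(\mathcal Rv)_s$, together with one maximizing action and its data.

Let $\sigma=(s_1,\dots,s_k)$ be a sequence of distinct states. The *sweep* along $\sigma$ starts from $v\equiv-\infty$ and replaces $v_{s_i}$ by $(\mathcal Rv)_{s_i}$ for $i=1,\dots,k$ in turn. Denote the result by $v^\sigma$ and its restriction to a set $U$ by $v^\sigma_U$. Call $\sigma$ *admissible* if $v^\sigma$ is finite on $s_1,\dots,s_k$. This holds exactly when each $s_i$ has an action whose followers all precede it.

**Lemma 2.1. (Enumeration of Labelings)**

(a) The actions reported in a sweep along an admissible ordering $\sigma$ of all the states form a halting decision with value $v^\sigma$.

(b) For each halting $\delta$ there is such an ordering with $v^\sigma\ge v_\delta$.

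(c) If the population starts in one state $s$, the $(S-1)!$ sweeps along orderings ending in $s$ yield a best decision.

**Proof.** An action with finite return has only earlier followers, which gives (a). For (b), list each state after its followers under $\delta$ and use induction along the list.

For (c), let $\delta$ be best. List first the states other than $s$ that are accessible from $s$ under $\delta$, each after its followers. Then list the remaining states, with $s$ last. The same induction gives $v^\sigma_s\ge v_{\delta s}$. After any sweep, use the reported actions where $v^\sigma$ is finite and use $\gamma$ elsewhere. States of the first kind lead only to earlier states of that kind. So this decision is halting, and its value agrees with $v^\sigma$ on those states. Q.E.D.

**Example. The Ladder.** A *ladder* has $n$ states. In each one, an individual may stop or move to any other state of the ladder, and every action earns one. Under a halting decision the value at $t$ is the number $h_t$ of states visited from $t$, counting $t$ itself. Let $\Pi$ be the set of vectors obtained by permuting $(1,\dots,n)$. Then

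$$\text{each }x\in\Pi\text{ equals some }h,\quad\text{and each }h\text{ satisfies }h\le x\text{ for some }x\in\Pi.\tag{1}$$

The first assertion follows by using a Hamiltonian path. For the second, the numbers $1,\dots,h_t-1$ all occur along the path from $t$, so the $j$-th smallest component of $h$ is at most $j$. In particular, each of the $n!$ Hamiltonian paths is the only best decision for some initial population.

## 3. Nearly Best Policies in Single-Exponential Time.

The method halves the set of states recursively, as Gurevich and Shelah [9] do for Hamiltonian paths. The new difficulty is that the first half of an ordering passes a whole vector of values to the second half, so no single ordering of the first half is best. The next lemma limits the number that must be kept.

**Lemma 3.1. (Thinning)**

Let $X\subset\mathbb R^m_+$ be finite and nonempty, and let $0<\eta\le1$. There is a set $Y\subseteq X$ with at most $(8/\sqrt\eta)^m(2m/\eta)^{O(1)}$ elements such that
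$$\max_{y\in Y}\nu y\ \ge\ (1-\eta)\max_{x\in X}\nu x\qquad\text{for all }\nu\ge0 .$$
It can be found with $|X|(8/\sqrt\eta)^m(2m/\eta)^{O(1)}$ arithmetic operations.

**Proof.** Discard the coordinates that vanish throughout $X$; if none remains, keep any point. For each coordinate choose a point of $X$ that maximizes it. Put these $m$ points in $Y$ and let $\bar x$ be their average. Set
$$\theta=\eta/3,\qquad M=m/\theta,\qquad \lambda=\theta/(2M^2),\qquad X'=\{(1-\theta)x+\theta\bar x: x\in X\}.$$
Any two points $y,z$ of the convex hull of $X'$ are positive and satisfy $z_i/y_i\le M$ for all $i$.

Consider the nonzero vectors $a\in\mathbb Z_+^m$ with $\sum a_i\le m/\sqrt\theta$. Their number is at most
$$\binom{m+\lfloor m/\sqrt\theta\rfloor}{m}\le\big(e(1+\theta^{-1/2})\big)^m\le(8/\sqrt\eta)^m .$$
For each such $a$, put $w_i=a_i^2/\|a\|_2^2$ and do the following. Start with $y=\bar x$. While some $z=(1-\theta)x+\theta\bar x\in X'$ has $\sum w_iz_i/y_i>1+\theta$, add that $x$ to $Y$ and replace $y$ by $y+\lambda(z-y)$.

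Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, each step raises $\sum w_i\ln y_i$ by at least $\lambda\theta-\lambda^2M^2=\theta^2/(4M^2)$. The total rise is at most $\ln M$, so there are at most $4M^2\theta^{-2}\ln M$ steps. This proves the bounds on size and work. The final point $y=y(a)$ lies in the convex hull of $Y$ and satisfies
$$\sum_i w_iz_i/y_i\le1+\theta\qquad\text{for all }z\in X'.\tag{2}$$

Now take $\nu\ge0$ and $x\in X$ with $\nu x>0$. Let $z=(1-\theta)x+\theta\bar x$, and let $u$ be the unit vector with $u_i=\sqrt{\nu_iz_i/\nu z}$. Put $R=\sqrt{m/\theta}$ and $a_i=\lfloor Ru_i\rfloor$. Then $\|u-a/R\|_2^2<\theta$, so $a\ne0$. Also $\sum a_i\le R\sqrt m=m/\sqrt\theta$, so $a$ is one of the vectors considered.

The squared cosine of the angle between $u$ and $a$ is at least $1-\theta$. By the Cauchy-Schwarz inequality and (2), with $y=y(a)$,
$$(1-\theta)\,\nu z\le\Big(\sum_i\sqrt{\nu_iz_iw_i}\Big)^2\le(\nu y)\sum_i w_iz_i/y_i\le(1+\theta)\,\nu y .$$
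Hence $\nu y\ge(1-\theta)^3\nu x\ge(1-\eta)\nu x$, and some point of $Y$ does at least as well as $y$. Q.E.D.

**Remark.** Naszódi, Nazarov and Ryabogin [16] proved that general convex bodies have approximating polytopes with $e^{O(m)}\eta^{-(m-1)/2}$ vertices, so the order of magnitude in Lemma 3.1 is known. What is needed here is a deterministic selection from a given list. The logarithmic objective is that of Lozanovskii's factorization [13], and the iteration is that of Frank and Wolfe [7]. Sets like $Y$ are also studied in multiobjective optimization [3, 8].

**Algorithm.** Assume that the rewards are nonnegative and $0<\epsilon<1$. Let $\rho$ be an admissible sequence, possibly empty, and let $U$ be a set of $n\ge1$ states not in $\rho$. The following rule produces a list $F(\rho,U)$ of orderings $\tau$ of $U$ for which $\rho\tau$ is admissible, together with the vectors $v^{\rho\tau}$.

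If $n=1$, make one backup and list the single ordering if the result is finite. If $n>1$, put $m=\lfloor n/2\rfloor$ and do the following for each $m$-element subset $W$ of $U$.

1. Compute $F(\rho,W)$. If it is empty, go to the next $W$.
2. Apply Lemma 3.1 with $\eta=\epsilon m^2/S^2$ to the vectors $v_W^{\rho\alpha}$, $\alpha\in F(\rho,W)$. Keep one $\alpha$ for each selected vector.
3. For each $\alpha$ kept and each $\beta\in F(\rho\alpha,U\setminus W)$, list $\alpha\beta$.

Small sets are thinned finely and large sets coarsely. This keeps both the total error and the total exponent under control.

**Lemma 3.2. (Accuracy)**

Put $e_n=\epsilon n^2/S^2$. Let $\tau^*$ be an ordering of $U$ with $\rho\tau^*$ admissible, and let $\mu\ge0$ be indexed by $U$. Then some $\tau\in F(\rho,U)$ satisfies
$$\mu v_U^{\rho\tau}\ge(1-e_n)\,\mu v_U^{\rho\tau^*}.$$

**Proof.** Use induction on $n$, the case $n=1$ being clear. Write $\tau^*=\alpha^*\beta^*$, where $\alpha^*$ has length $m$, and let $W$ be the set of states in $\alpha^*$.

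Let $\alpha$ be any ordering of $W$ with $\rho\alpha$ admissible. Then $\rho\alpha\beta^*$ is admissible, because each state of $\beta^*$ has the same set of predecessors as before. In the sweep along $\rho\alpha\beta^*$, the values on $U\setminus W$ can only fall if the maximizing actions there are replaced by those reported in the sweep along $\rho\tau^*$. With those actions fixed, the values are affine functions of $v_W^{\rho\alpha}$. Their coefficients and constant terms are nonnegative, since the rates and rewards are. So there are $c\ge0$ and $\nu\ge0$, independent of $\alpha$, such that
$$\mu v_U^{\rho\alpha\beta^*}\ge c+\nu v_W^{\rho\alpha},\qquad\text{with equality for }\alpha=\alpha^*.\tag{3}$$

Apply the induction hypothesis to $(\rho,W)$ and $\nu$, and then apply Lemma 3.1. Some kept $\alpha$ has $\nu v_W^{\rho\alpha}\ge(1-\eta)(1-e_m)\nu v_W^{\rho\alpha^*}$. By (3),
$$\mu v_U^{\rho\alpha\beta^*}\ge(1-\eta)(1-e_m)\,\mu v_U^{\rho\tau^*}.$$

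Next apply the induction hypothesis to $(\rho\alpha,U\setminus W)$, the ordering $\beta^*$ and the restriction of $\mu$. The values on $W$ are nonnegative and do not depend on what follows $\alpha$. Hence some $\beta\in F(\rho\alpha,U\setminus W)$ has
$$\mu v_U^{\rho\alpha\beta}\ge(1-e_{n-m})\,\mu v_U^{\rho\alpha\beta^*}.$$
Finally $\eta+e_m+e_{n-m}\le e_n$, because $2m^2+(n-m)^2\le n^2$. Q.E.D.

**Theorem 3.3. (Computation of Nearly Best Decisions)**

Suppose the rewards are nonnegative and $0<\epsilon<1$. There is an absolute constant $C$ such that $(Cb)^{S-1}$ backups and arithmetic operations suffice to list halting decisions, with their values, that include an $\epsilon$-best one for every initial population. For rational data the running time is $(Cb)^{S-1}L^{O(1)}$.

**Proof.** If $\epsilon\le S^{-2}$, then $b=S$ and the $S!$ sweeps of Lemma 2.1 suffice. Otherwise compute $F(\emptyset,\{1,\dots,S\})$. By Lemmas 2.1 and 3.2, this list has the required property.

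Let $T(n)$ be the largest number of operations in a call with $|U|\le n$; it also bounds the length of the list produced. Put $N(m)=(8S/(m\sqrt\epsilon))^m$, which increases for $m\le S$. Since $\eta\ge S^{-4}$, step 2 costs at most $S^{O(1)}N(m)T(m)$ and keeps at most $S^{O(1)}N(m)$ orderings. Thus for some $q=S^{O(1)}$ we have $T(1)\le q$ and
$$T(n)\le 2^n\,q\,N(\lfloor n/2\rfloor)\,T(\lceil n/2\rceil).\tag{4}$$

Put $n_j=\lceil S2^{-j}\rceil$ and $m_j=\lfloor n_j/2\rfloor$ for $0\le j<J=\lceil\log_2S\rceil$. Then
$$\sum m_j=S-1,\qquad \sum n_j\le3S,\qquad m_j\le S2^{-j}.$$
Since $(eS/m)^m$ increases for $m\le S$,
$$\prod_j(S/m_j)^{m_j}\le\prod_{j\ge0}(e2^j)^{S2^{-j}}=(4e^2)^S.$$
Iterating (4) now gives
$$T(S)\le q^{J+1}\,8^S\,(4e^2)^S\,(8/\sqrt\epsilon)^{S-1}.$$
As $q^{J+1}=2^{O(\log^2S)}$, this has the stated form.

For rational data, each finite component of a vector $v^\sigma$ is a component of the value of a halting decision, so it has polynomial length. Each point $y$ in Lemma 3.1 arises from such vectors by polynomially many averaging steps with fixed rational weights. So it also has polynomial length. Q.E.D.

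**Remark.** The constant $C$ obtained this way is large, and no attempt has been made to reduce it.

## 4. Lower Bounds on the Number of Backups.

A *backup method* is given $S$, $\mu$, the accuracy required and the decision $\gamma$. It learns about the chain only through backups, and outputs a decision composed of actions that belong to $\gamma$ or have been reported. It may choose the arguments of its backups adaptively and at random, and its other computations are free. It must work however ties are broken.

Throughout this section $n=S-1\ge2$, and one individual starts in state $S$. The hard instances come from a common chain by adding, for some $x\in\Pi$, one action $a_x$ in state $S$. The decision $\gamma$ belongs to the common chain. Say that $v$ *exposes* $x$ if the return of $a_x$ at $v$ strictly exceeds that of every common action in state $S$.

**Lemma 4.1.**

Suppose every acceptable decision must use $a_x$, and no vector exposes more than $E$ elements of $\Pi$. If a backup method makes at most $k$ backups at state $S$ and succeeds with probability at least $\xi$ for every $x$, then $k\ge\xi\,n!/E$.

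**Proof.** Break ties by a fixed order in which $a_x$ comes last. Fix the random choices of the method and answer its backups from the common chain. The first $k$ backups at $S$ expose at most $kE$ elements of $\Pi$. For any other $x$ the true answers are the same, so $a_x$ is never reported and the method fails. Averaging over $x$ and the random choices gives $\xi\le kE/n!$. Q.E.D.

We also use the following count, obtained by choosing signs and absolute values separately:
$$\#\{z\in\mathbb Z^n:\|z\|_1\le d\}\le2^n\binom{n+\lfloor d\rfloor}{n}\le\big(2e(1+d/n)\big)^n.\tag{5}$$

**Theorem 4.2. (Backups Required)**

Let $S\ge3$. Suppose a backup method makes at most $k$ backups at the initial state. Suppose also that it performs one of the tasks below with probability at least $\xi$ on every ordinary chain with $S$ states, at most $S^2+2^{S-1}$ actions, and rewards of the stated sign.

(a) If it finds a best decision when rewards are nonnegative, then $k\ge\xi\,(S-1)!$.

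(b) If it finds an $\epsilon$-best decision when rewards are nonnegative, where $0<\epsilon\le1/2$, then $k\ge\xi\,(b/111)^{S-1}$.

(c) If, when rewards are nonpositive, it finds a halting decision whose cost is at most $K$ times the least possible, where $K\ge1$ is any given number, then $k\ge\xi\,(S-1)!$.

**Proof.** For $x\in\Pi$ and $0\le j\le n$, put $T_j(x)=\{t:x_t>j\}$. This set has $n-j$ elements.

*Parts (a) and (b).* Let states $1,\dots,n$ form a ladder. Let $f(j)=nj-j(j-1)/2$, the sum of the $j$ largest of $1,\dots,n$. For $T\subseteq\{1,\dots,n\}$ put
$$\ell_T(v)=\sum_{t\in T}v_t-f(|T|).$$
State $S$ has one common action for each $T$. It earns $(f(n)-f(|T|))/n\ge0$ and moves to each state of $T$ with probability $1/n$. Its return is therefore $(f(n)+\ell_T(v))/n$. Let $\gamma$ stop in every state.

To form $a_x$, average the rewards and rates of the $n+1$ actions $T_0(x),\dots,T_n(x)$, and add a bonus $\omega/n>0$ to the reward.

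By (1), $\ell_T(v_\delta)\le0$ for every halting $\delta$ and every $T$. So a halting decision that avoids $a_x$ earns at most $f(n)/n$. On the other hand $\ell_{T_j(x)}(x)=0$ for all $j$. So the decision with $h=x$ that uses $a_x$ earns $(f(n)+\omega)/n$.

Suppose $v$ exposes both $x$ and $x'$. Then $v_1,\dots,v_n$ are finite, since every ladder state is a follower of $a_x$. Let $M=\max_T\ell_T(v)$. Fix $j$ and write $T=T_j(x)$, $T'=T_j(x')$ and $d_j=|T\setminus T'|=|T'\setminus T|$. The identity $f(i+d)+f(i-d)=2f(i)-d^2$ gives
$$\ell_T(v)+\ell_{T'}(v)=\ell_{T\cup T'}(v)+\ell_{T\cap T'}(v)-d_j^2\le2M-d_j^2 .$$
Because both $x$ and $x'$ are exposed, the average of the left side over $j$ exceeds $2M-2\omega$. So the average of $d_j^2$ is less than $2\omega$. Since $\|x-x'\|_1=2\sum_jd_j$, it follows that
$$\|x-x'\|_1<2(n+1)\sqrt{2\omega}.\tag{6}$$

For (a), take $\omega=1/(8(n+1)^2)$. Then (6) forces $x=x'$, and Lemma 4.1 applies with $E=1$.

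For (b), take $\omega=2\epsilon n^2$. This exceeds $\epsilon f(n)/(1-\epsilon)$, so every $\epsilon$-best decision uses $a_x$. By (6), any two permutations exposed by one vector are within distance $6n^2\sqrt\epsilon$. By (5) and $b\le3n/2$,
$$E\le\big(2e(1+6n\sqrt\epsilon)\big)^n\le(15en/b)^n .$$
Since $n!\ge(n/e)^n$ and $15e^2<111$, Lemma 4.1 gives (b).

*Part (c).* Work with costs, the negatives of rewards, and write $c=-v$. Put $\theta=1/(2K(n+1))$ and $B=n/\theta^2$. Modify the ladder as follows. Stopping costs $1/B$. A move costs nothing and reaches its destination with probability $1/B$; otherwise the individual stops. A halting decision then has cost $B^{-h_t}$ from $t$, where $h$ is as in (1).

Give state $S$ actions whose costs, as functions of $c$, are
$$\emptyset:\ 1,\qquad\quad T\ne\emptyset:\ B^{\,n-|T|+1}\sum_{t\in T}c_t,\qquad\quad a_x:\ \theta\Big(1+\sum_tB^{x_t}c_t\Big).$$
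Here the constant term is the immediate cost and the coefficients are the rates. Dividing all of them by $nB^n$ makes the chain ordinary and changes no comparison, so that factor is omitted.

By (1), each nonempty $T$ contains a state with $h_t\le n-|T|+1$. So every halting decision that avoids $a_x$ costs at least one. The decision with $h=x$ that uses $a_x$ costs $1/(2K)$. Hence every acceptable decision uses $a_x$.

Suppose $c$ exposes $x$; as before, $c_1,\dots,c_n$ are finite. If the least of them, $c_t$, were negative, then $a_x$ would cost at least $\theta nB^nc_t\ge B^nc_t$, which is the cost of $\{t\}$. Thus they are all nonnegative, and the cost of $a_x$ lies in $[\theta,1)$. It follows that $c_t<B^{-x_t}/\theta$ for all $t\le n$, and that every common action costs more than $\theta$.

If $c$ also exposed some $x'\ne x$, choose $j$ with $T_j(x)\ne T_j(x')$, and let $T$ be the union of these two sets. Then $|T|\ge n-j+1$, and $c_t<B^{-j-1}/\theta$ on $T$. So $T$ costs less than $n/(B\theta)=\theta$, a contradiction. Lemma 4.1 now applies with $E=1$. Q.E.D.

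An application of $\mathcal R$, or of its Gauss-Seidel version under any labeling, makes one backup at the initial state. Combining Lemma 2.1 with Theorems 3.3 and 4.2 therefore gives the following.

**Theorem 4.3. (Worst-Case Work of Backup Methods)**

Let $S\ge3$, let the population start in one state, and consider backup methods that always succeed.

(a) The least number of Gauss-Seidel sweeps that suffices to find a best decision in every chain is exactly $(S-1)!$. This is so even if the labelings and starting vectors are chosen adaptively.

(b) For nonnegative rewards and $0<\epsilon\le1/2$, the least number of backups that suffices to find an $\epsilon$-best decision in every chain lies between $(b/111)^{S-1}$ and $(Cb)^{S-1}$.

**Remark.** Up to a factor $2^{O(S)}$, accuracy $S^{-2}$ is thus as expensive as exact solution. Theorem 4.2(c) shows that the sign restriction in Theorem 3.3 cannot be dropped.

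## 5. Linear Programs and Unrestricted Algorithms.

Section 4 relies on hiding an action. The following chain is hard even when all its data are known.

Take $k\ge2$ ladders of $n$ states each, a set $\mathcal C\subseteq\Pi$ and a nonempty set $\mathcal E\subseteq\mathcal C\times\mathcal C$. For each pair $i<j$ of ladders add a *link* state, with one action for each $(y,y')\in\mathcal E$. This action earns nothing. It moves to state $t$ of ladder $i$ with probability $y_t/(n(n+1))$, and to state $t$ of ladder $j$ with probability $y'_t/(n(n+1))$. Say that it *names* $y$ for ladder $i$ and $y'$ for ladder $j$. One individual starts in each link state. The chain is ordinary and its rewards are nonnegative.

Call a choice of link actions *consistent* if, for each ladder, all its links name the same vector. Put $Q=1^2+\dots+n^2$ and $V_0=k(k-1)Q/(n(n+1))$.

**Lemma 5.1.**

Every halting decision earns at most $V_0$. Every consistent choice of link actions extends to a halting decision earning $V_0$. If two links name $y$ and $y'$ for the same ladder, a halting decision earns at most
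$$\Big(1-\frac{\|y-y'\|_2^2}{4k^2n^3}\Big)V_0 .$$

**Proof.** Let $y^{ij}$ be the vector named for ladder $i$ by its link with ladder $j$. By (1), the value $h^i$ on ladder $i$ is at most some $x^i\in\Pi$. All vectors in $\Pi$ have squared length $Q$, so
$$n(n+1)\,\mu v_\delta=\sum_{i\ne j}y^{ij}\cdot h^i\le k(k-1)Q-\tfrac12\sum_{i\ne j}\|y^{ij}-x^i\|_2^2 .$$
This gives the first assertion. For the second, arrange ladder $i$ so that $h^i=y^{ij}$. The third follows from $\|y-x\|_2^2+\|y'-x\|_2^2\ge\|y-y'\|_2^2/2$ and $Q\le n^3$. Q.E.D.

In any chain, let $z_\delta(s,a)$ be the expected total number of times that action $a$ is taken in state $s$, starting from $\mu$. Then $\mu v_\delta=\sum r(s,a)z_\delta(s,a)$. Let $Z$ be the convex hull of the vectors $z_\delta$ for halting $\delta$; it does not depend on the rewards. A *formulation* is a polyhedron, in any number of variables, that maps affinely onto $Z$. Its *size* is its number of inequalities, equations being free. Recursions of the Bellman-Held-Karp kind yield formulations of size comparable to their number of terms [14].

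**Theorem 5.2. (Size of Linear Programming Formulations)**

For all large $S$ there are an ordinary chain with $S$ states and $2^{O(S/\log S)}$ actions, and an initial population, for which every formulation has size at least $(S!)^{1-o(1)}$.

**Proof.** Use the chain above with $k=\lceil(\log_2S)^2\rceil$, $n=\lfloor(S-k^2)/k\rfloor$ and $\mathcal E=\Pi\times\Pi$. Add states that can only stop, to make $S$ in all. Put $D=n!$.

Suppose there is a formulation of size $N$. Add the equation stating that the income is $V_0$, and project onto the link coordinates. By Lemma 5.1, this gives a polyhedron $P$ with $N$ inequalities whose image is the convex hull of the incidence vectors of the $D^k$ consistent choices. Identify a consistent choice $x$ with the $k$-element set $\{(i,x^i):1\le i\le k\}$, where $x^i$ is the vector named for ladder $i$.

For $Y\subseteq\{1,\dots,k\}\times\Pi$ put
$$M(x,Y)=(|x\cap Y|-1)^2 .$$
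Each term in the expansion of this square involves at most two ladders. So $M(\cdot,Y)$ is an affine function of the incidence vector of $x$, and it induces a nonnegative affine function on $P$. By Farkas' lemma, that function is a nonnegative combination of the constant one and the $N$ slacks. Evaluating at a fixed preimage of each $x$ shows that the matrix $M$ is a sum of $N+1$ nonnegative matrices of rank at most one. Their supports are product sets $\mathcal A\times\mathcal B$. These cover all disjoint pairs $(x,Y)$ and contain no pair with $|x\cap Y|=1$.

Choose $Y$ at random, including each element independently with probability $1/k$. Define the *weight* of $\mathcal A\times\mathcal B$ to be
$$\sum_{x\in\mathcal A}\Pr(Y\in\mathcal B,\ x\cap Y=\emptyset).$$
The $N+1$ weights sum to at least $D^k(1-1/k)^k\ge D^k/4$.

It remains to bound each weight. Put $q=\lceil4k^2\ln D\rceil$. A *sunflower* is a family of $q$ distinct sets whose pairwise intersections all equal one set, the core. The parts outside the core are its petals. Erdős and Rado [4] proved that every family of more than $k!(q-1)^k$ sets of size $k$ contains a sunflower. Remove sunflowers from $\mathcal A$ until at most that many sets remain.

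Let $x$ belong to a removed sunflower. If $Y\in\mathcal B$ misses $x$, then it misses the core, and so it cannot meet any petal in exactly one element. The petals are nonempty and disjoint. Each therefore meets $Y$ in exactly one element with probability at least $1/(4k)$, independently of the others. Hence $x$ contributes at most $(1-1/(4k))^q\le D^{-k}$ to the weight.

Each weight is thus at most $k!(q-1)^k+1\le(kq)^k$, and so
$$N+1\ge\tfrac14\big(D/(kq)\big)^k .$$
Here $kq=S^{O(1)}$, $kn=(1-o(1))S$ and $\ln n=(1-o(1))\ln S$. The right side is therefore $(S!)^{1-o(1)}$. The number of actions is at most $S^2+k^2D^2=2^{O(S/\log S)}$. Q.E.D.

**Remark 1.** The passage from formulations to product sets is due to Yannakakis [17]. The function $(|x\cap Y|-1)^2$ is the one used by Fiorini et al. [6]. Sunflowers are used for related lower bounds in [12].

**Remark 2.** The bound is sharp apart from the $o(1)$. For an admissible ordering, keep only the actions whose followers precede their state. The frequencies of the resulting decisions span the polytope given by nonnegativity and the flow equations. Balas' description [1] of the convex hull of a union then gives a formulation of size at most $S!(A+1)$, where $A$ is the number of actions.

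The same chain limits arbitrary algorithms.

**Theorem 5.3. (Unrestricted Algorithms)**

Fix $\kappa>0$. Suppose some algorithm finds an $S^{-\kappa}$-best decision in every ordinary chain with nonnegative rational data in time $2^{o(S\log S)}L^{O(1)}$. Then there are a constant $d$ and one algorithm that, for each fixed $k$, decides in time $O(D^d)$ whether a graph with $D$ nodes has a clique of $k$ nodes. That is, FPT = W[1] in the uniform sense.

**Proof.** We may assume that $\kappa\le1$ is rational, that $k\ge2$, that the graph has an edge, and that $D$ is large in terms of $k$ and $\kappa$. Let $n$ be least with $n^{\kappa n/8}\ge D$. Then $n!=D^{O(1/\kappa)}$.

Select elements of $\Pi$ greedily, so that their pairwise $\ell_1$ distances exceed $n^{2-\kappa/4}$. By (5), the number obtained is at least $(n^{\kappa/4}/(4e^2))^n\ge D$. Let $\mathcal C$ consist of $D$ of them, identified with the nodes of the graph. Distinct elements satisfy $\|y-y'\|_2^2\ge n^{3-\kappa/2}$. Let $\mathcal E$ be the set of ordered pairs of adjacent nodes. Consistent choices of link actions are then exactly the ordered cliques of $k$ nodes.

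If a clique exists, a best decision earns $V_0$. By Lemma 5.1, an inconsistent decision loses at least the fraction $n^{-\kappa/2}/(4k^2)$ of this, which exceeds $S^{-\kappa}$ for large $D$. So the output of the algorithm is consistent if and only if a clique exists.

For fixed $k$, the chain is built in time $D^{O(1/\kappa)}$. It has $S=kn+\binom k2$ states, so $S\log S=O(\log D)$ and $2^{o(S\log S)}=D^{o(1)}$. The exponent of $D$ in the total time is therefore independent of $k$. Q.E.D.

**Remark.** Unless FPT = W[1], the factor $\epsilon^{-(S-1)/2}$ in Theorem 3.3 thus cannot be replaced by $\epsilon^{-o(S)}$ for any algorithm. The constant $1/2$ in that exponent is proved optimal only for backup methods. The chains used in Sections 4 and 5 have more than polynomially many actions in $S$, and no lower bound is claimed when the number of actions is polynomial.

## ABSTRACT

We study the work needed to find the best stationary halting policy in an $S$-state branching Markov decision chain when successive approximations does not terminate. Let $b=\min\{S,\epsilon^{-1/2}\}$. With nonnegative rewards, a policy within a factor $1-\epsilon$ of the best can be found with $(Cb)^{S-1}$ arithmetic operations and evaluations of components of the optimal return operator. For methods that see the chain only through such evaluations, and $\epsilon\le1/2$, this is optimal apart from the constant $C$. For those methods, exact solution from one initial state takes exactly $(S-1)!$ Gauss-Seidel sweeps in the worst case, and so does approximation within any factor when rewards are nonpositive. There are chains with $2^{o(S)}$ actions whose exact, reward-independent linear programming formulations need $(S!)^{1-o(1)}$ inequalities. Unless FPT = W[1], no algorithm attains accuracy $S^{-\kappa}$, for fixed $\kappa>0$, in time $2^{o(S\log S)}$ times a polynomial in the input length.
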